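# On recovering the terminal law of a randomized Brownian bridge from its optimal stopping boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes a Brownian bridge whose pinning point has prior law $\nu$, and stops it so as to maximize its expected value. We ask whether her stopping boundary reveals $\nu$. We consider priors whose quotient $F$ by the unconditioned Gaussian terminal density is a finite unimodal measure. Their boundaries are shown to be real analytic. If $\alpha>1/2$, any arc of the boundary determines $\nu$ among those priors with $\int e^{|z|^\alpha}F(dz)<\infty$. If $\alpha<1/2$, the same class contains an infinite-dimensional family of priors with a common boundary. In particular, a prior that is log-concave relative to the standard Gaussian and has a finite boundary is determined, among such priors, by any arc of it.

**Keywords:** Optimal stopping; randomized Brownian bridge; inverse problem; free boundary; quasi-analyticity.

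## 1 Introduction

In an Optimal Stopping Problem (OSP) under incomplete information, a belief is turned into a decision rule. An outside observer is in the opposite position: the rule can be seen, for instance as a schedule of limit prices, while the belief cannot. It is natural to ask how much of the belief survives in the rule.

We study this question for a Brownian Motion (BM) conditioned to have terminal law $\nu$, known as a randomized Brownian Bridge (rBB), with the identity as gain. For $\nu=\delta_0$, Shepp (1969) found the Optimal Stopping Boundary (OSB) $\beta\sqrt{1-s}$, with $\beta\approx0.8399$; see also Ekström and Wanntorp (2009). General priors were considered by Leung et al. (2018) and by Ekström and Vaicenavicius (2020), who showed that several boundaries may occur. Azze and D'Auria (2025), working with Gauss–Markov processes, proved that likelihood-ratio ordered priors have nested stopping sets, and identified strongly log-concave priors as a class with a single OSB. These works all go from the prior to the boundary. Can two different priors have the same boundary?

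Other inverse problems for stopping boundaries have been solved. Kruse and Strack (2019) construct a time-dependent transfer that makes a given boundary optimal, and Ekström and Janson (2016) link the inverse first-passage problem to an OSP. Ghanmi et al. (2021) recover the initial temperature in a one-phase Stefan problem from the melting front, and Cârstea et al. (2026) recover an obstacle from boundary measurements. In our problem the unknown is a measure living on *both* sides of the free boundary, and the two sides can compensate for each other. We know of no earlier result on its uniqueness.

Let $F$ be the quotient of $\nu$ by the terminal density of the unconditioned BM, and suppose that $F$ is finite and unimodal, with $\int e^{|z|^\alpha}F(dz)<\infty$. Theorem 1 shows that any arc of the OSB determines $\nu$ within this class when $\alpha>1/2$. Theorem 2 shows that the whole OSB fails to do so when $\alpha<1/2$. The moments of $F$ determine it throughout the class only when $\alpha\geq1$, so the boundary carries strictly more information than the moments. We do not treat the case $\alpha=1/2$, priors with several boundaries, or general Gauss–Markov processes.

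To prove uniqueness, we continue the OSB analytically into the remote past, where it approaches Shepp's boundary in a complex sector. An inequality for Hermite polynomials shows that every moment of $F$ leaves a trace there, and Watson's lemma then handles the priors that moments cannot separate. Several tools are borrowed. The Lipschitz estimate follows the method of De Angelis and Stabile (2019). Analyticity of a parabolic free boundary in time goes back to Friedman (1976), for the Stefan problem. Testing against exponential harmonic functions is the idea behind the integral equation of Christensen and Fischer (2021). The counterexample uses the verification argument of Peskir (2005) and Stieltjes' classical functions with vanishing moments.

Section 2 introduces the model, and Section 3 reduces it to an OSP of a BM. Section 4 studies the boundary. Section 5 proves the identification results, and Section 6 constructs priors that share a boundary. Two technical lemmas are left to the Appendix.

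## 2 Randomized Brownian bridges

Let $\phi$ be the standard normal density, $p_r(y):=\phi(y/\sqrt r)/\sqrt r$, and $B$ a standard BM. Fix $x_0\in\mathbb R$ throughout. For $Z\sim\nu$ independent of $B$, the rBB is
$$Y_s=(1-s)x_0+sZ+(1-s)B_{s/(1-s)},\qquad Y_1=Z.$$
The value function is $W(s,y):=\sup_\tau\mathbb E[Y_\tau\mid Y_s=y]$, over stopping times of $Y$ with values in $[s,1]$. The stopping set is $\mathcal D:=\{(s,y):s<1,\ W(s,y)=y\}$.

The *tilt* of $\nu$ is the measure
$$F(dz)\propto\nu(dz)/\phi(z-x_0).$$
It is defined up to a positive factor and determines $\nu$. Finite tilts are normalized to have mass one, except in Section 6.

**Assumption 1 (Unimodal tilt).** $F$ is finite and, for some mode $m$, it is the sum of a nonnegative multiple of $\delta_m$ and a density that is non-decreasing on $(-\infty,m)$ and non-increasing on $(m,\infty)$.

Let $\mathcal U$ be the class of these priors, and for $\alpha>0$ let
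$$\mathcal U_\alpha:=\Big\{\nu\in\mathcal U:\int e^{|z|^\alpha}F(dz)<\infty\Big\}.$$
The letter $C$ denotes a large constant that may change from line to line.

## 3 The equivalent optimal stopping problem

For $t>0$ and $x\in\mathbb R$, put $e_z(t,x):=e^{zx-z^2t/2}$ and
$$\gamma(t,x):=\int(zt-x)e_z(t,x)F(dz),\qquad\Gamma:=\gamma/t^2.$$
Write $\mathcal P\varphi(t,x):=\mathbb E\int_0^\infty\varphi(t+v,x+B_v)\,dv$, and define
$$J_\tau(t,x):=\mathbb E\int_0^\tau\Gamma(t+v,x+B_v)\,dv,\qquad u:=\sup_{\tau\le\infty}J_\tau.$$
Weighting by $e_z$ gives $B$ the drift $z$, so that
$$\mathcal P|\Gamma|(t,x)\le\int e_z(t,x)\big(|z-x/t|+2t^{-1/2}\big)F(dz).\tag{1}$$
This is finite when $F$ is finite or has a log-concave density. The next reduction is Shepp's time change followed by a change of measure.

**Proposition 1 (Equivalence of the OSPs).** For such $F$, with $t=1/(1-s)$ and $x=ty$,
$$W(s,y)=y+u(t,x)\Big/\int e_z(t,x)F(dz).$$

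*Proof.* The process $X_t:=tY_{1-1/t}=x_0+(t-1)Z+B_{t-1}$ is a BM with drift $Z$. Given $X_t=x$, the law of $Z$ is proportional to $e_z(t,x)F(dz)$. The process $X_t/t$ has drift $(Zt-X_t)/t^2$ and an $L^2$-bounded martingale part. Integrate the drift up to a stopping time, apply Girsanov's theorem given $Z=z$, and integrate over $z$. ∎

The original problem uses only $t\ge1$, but we study $u$ for all $t>0$. We also use the remaining time $r=1/t\in(0,\infty)$ and $y=x/t$, and set
$$\psi(r,y):=\int p_r(y-z)F(dz),\qquad g:=\partial_y\psi=p_r(y)\gamma(t,x),\qquad U(r,y):=p_r(y)u(t,x).$$
By Girsanov's theorem, translating $F$ translates $U$ in $y$. In Section 4 we therefore take the mode to be $0$.

## 4 Analysis of the boundary

### 4.1 First regularity and the remote past

**Proposition 2 (Single Lipschitz boundary).** Let $\nu\in\mathcal U$. Then $\{u>0\}=\{x<a(t)\}$ for a locally Lipschitz function $a:(0,\infty)\to\mathbb R$. Moreover, $u\in C^1$, $u=\mathcal P(\Gamma\mathbb 1_{\{x<a\}})$, $\Gamma(t,a(t))<0$ and, locally uniformly in $t$,
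$$\partial_{xx}u(t,a(t)-l)=-2\Gamma(t,a(t))+O(l),\qquad l\downarrow0.\tag{2}$$

*Proof.* By Khinchin's theorem (Feller, 1971, Section V.9), $F$ is a mixture of the uniform laws between $0$ and $k$, with some mixing law $\kappa(dk)$. Since $(zt-x)e_z=-\partial_ze_z$,
$$\partial_x\gamma=-\int e_k\,\kappa(dk)<0,\qquad\partial_t\gamma=\frac12\int ke_k\,\kappa(dk).$$
With (1), this shows that $\mathcal P|\nabla\Gamma|$ is locally bounded. Hence $u$ is continuous and non-increasing in $x$, which defines $a(t)\in[-\infty,\infty]$. By the general theory (Peskir and Shiryaev, 2006, Chapters I and III), the entry time $\tau^*$ into $\{u=0\}$ is optimal, and $u$ is a classical solution of $\partial_tu+\frac12\partial_{xx}u=-\Gamma$ on $\{u>0\}$.

Let $\sigma_h:=h^2\wedge\inf\{v:|B_v|=h\}$. Applying Wald's identity to $B^2_{\tau\wedge\sigma_h}+\tau\wedge\sigma_h$ gives, for every $\tau$,
$$\mathbb P(\tau\ge\sigma_h)\le2h^{-2}\mathbb E[\tau\wedge\sigma_h].\tag{3}$$
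Splitting $J_\tau$ at $\sigma_h$, we obtain a stopping criterion: for $\delta>0$,
$$\Gamma\le-\delta\ \text{ and }\ u\le\delta h^2/2\ \text{ on }[t,t+h^2]\times[x-h,x+h]\quad\Longrightarrow\quad u(t,x)=0.\tag{4}$$
Since $\int g\,dy=0$, the decreasing function $\Gamma(t,\cdot)$ has a zero. This zero is continuous in $t$ and bounds $a$ from below. Also $u\le\mathcal P\Gamma^+\downarrow0$ as $x\to\infty$, locally uniformly in $t$ by Dini's theorem. By (4), $a$ is locally bounded above.

The same splitting and (3) give, locally uniformly in $(t,x)$ and for every $\tau$,
$$C^{-1}\mathbb E[\tau\wedge\sigma_1]\le-\partial_xJ_\tau\le|\nabla J_\tau|\le C\,\mathbb E[\tau\wedge\sigma_1].\tag{5}$$
Thus every $J_\tau$, and so $u$, is locally non-increasing in the directions $(\pm1,C^2)$. This makes $a$ locally Lipschitz.

Start now from $x=a(t)-l$, with $0<l\le1$. Comparing $\tau^*$ with the hitting times of the lines $l\pm Cv$ by $B$, whose laws are explicit, gives $\mathbb P(\tau^*\ge1)\ge l/C$ and $\mathbb E[\tau^*\wedge1]\le Cl$. As $J_{\tau^*}$ touches $u$ from below at $(t,x)$, their gradients agree there. By (3) and (5),
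$$l/C\le-\partial_xu\le|\nabla u|\le Cl.$$
The upper bound gives $u\in C^1$ and, through the equation, (2). The lower bound then forces $\Gamma(t,a(t))<0$. Finally, $\partial_{xx}u$ is locally bounded, so the generalized Itô formula applies. Together with $0\le u\le\mathcal P|\Gamma|$, it yields the representation of $u$. ∎

Put $b(r):=r\,a(1/r)$. Then $\mathcal D=\{y\ge\mathsf b_\nu(s)\}$, where the OSB is $\mathsf b_\nu(s):=b(1-s)$. In the coordinates $(r,y)$, the representation of $u$ reads
$$U(r,y)=\int_0^r\int_{-\infty}^{b(r')}p_{r-r'}(y-w)g(r',w)\,dw\,dr'.\tag{6}$$
As $\|g(r,\cdot)\|_1\le r^{-1/2}$ and $\|g(r,\cdot)\|_\infty\le r^{-1}$, it follows that $|\partial_yU|\le Cr^{-1/2}$, with $C$ independent of $F$. For $R,l>0$, define
$$\chi_R(l):=-\partial_yU(R,b(R)-l)/l,\qquad\bar g_R:=g(R,b(R))<0.$$
By (2), locally uniformly in $R$,
$$|\chi_R(l)+2\bar g_R|\le Cl,\qquad|\chi_R(l)|\le C/l.\tag{7}$$

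For $\varepsilon\geq0$, let $F^\varepsilon$ be the image of $F$ under $z\mapsto\varepsilon z$, and mark the associated objects in the same way. Brownian scaling gives $b^\varepsilon(r)=\varepsilon b(r/\varepsilon^2)$ for $\varepsilon>0$, and Shepp's theorem gives $b^0(r)=\beta\sqrt r$.

**Proposition 3 (Convergence to Shepp's problem).** Let $\nu\in\mathcal U$. Then $b(r)/\sqrt r\to\beta$ as $r\to\infty$, and $\chi_1^\varepsilon\to\chi_1^0$ uniformly as $\varepsilon\to0$. Moreover, $\inf_{r>0}b(r)>-\infty$.

*Proof.* Let $\Gamma_z$ correspond to the tilt $\delta_z$. The function $\mathcal P|\Gamma_z-\Gamma_0|(t,x)$ is jointly continuous, vanishes at $z=0$, and by (1) is bounded in $z$, locally uniformly in $(t,x)$. Hence
$$|u^\varepsilon-u^0|\le\int\mathcal P|\Gamma_{\varepsilon z}-\Gamma_0|\,F(dz)\to0$$
locally uniformly. Thus $\liminf a^\varepsilon(1)\ge\beta$. Since $\Gamma^\varepsilon\to-x/t^2$ locally uniformly, (4) gives $\limsup a^\varepsilon(1)\le\beta$. This proves the first claim.

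The mixing laws $\kappa^\varepsilon$ are tight, so the constants in (5), and hence in (2) and (7), are uniform for small $\varepsilon$. The uniform local bound on $\partial_{xx}u^\varepsilon$ gives $\partial_xu^\varepsilon\to\partial_xu^0$ locally uniformly. With (7), this proves the second claim.

For $r\le1$, the point $b(r)$ lies above the maximizer of $\psi(r,\cdot)$. These maximizers are bounded. Indeed, $\max\psi(r,\cdot)\ge\max\psi(1,\cdot)$, whereas $\psi(r,y)\to0$ as $|y|\to\infty$ uniformly in $r\le1$, because the density of $F$ vanishes at infinity. ∎

### 4.2 Analytic continuation

Let $S(\vartheta,M):=\{0<|\zeta|<M,\ |\arg\zeta|<\vartheta\}$ and $S(0,M):=(0,M)$. Let $\mathbb X$ be the Banach space of holomorphic functions on this set (complex-valued and locally Lipschitz if $\vartheta=0$) with finite norm
$$\|c\|:=\sup|c|+\sup|\zeta c'|.$$
For $\theta\in(0,1)$, put $\omega:=\sqrt{1-\theta^2}$, and let $d_\theta c(\zeta)$ be one of
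$$\text{(a)}\ \ \frac{c(\zeta)-\theta c(\theta\zeta)}\omega,\qquad\qquad\text{(b)}\ \ \frac{\theta c(\zeta)-c(\theta\zeta)}\omega.$$
Fix $\vartheta'>\vartheta$. A continuous kernel $K(\theta,\zeta,c,d)$ is *admissible* if it is holomorphic in $(\zeta,c,d)\in S(\vartheta',2M)\times\mathbb C^2$, is bounded for bounded $(c,d)$, and satisfies $\partial_dK=0$ at $d=0$. We set
$$\mathcal N_K(c)(\zeta):=\int_0^1K\big(\theta,\zeta,c(\zeta),d_\theta c(\zeta)\big)\frac{d\theta}\omega.$$
Lemma 2 in the Appendix shows that non-degenerate zeros of $\mathcal N_K$ persist, and are locally unique, under small changes of $K$.

**Proposition 4 (Analyticity of the boundary).** Let $\nu\in\mathcal U$.

(i) The function $b$ is real analytic on $(0,\infty)$.

(ii) For every $\Theta<\pi/2$ there is $R$ such that $b$ extends holomorphically to a neighborhood of $\{|r|\ge R,\ |\arg r|\le\Theta\}$. On this set, $b(r)/\sqrt r\to\beta$ and $\sqrt r\,b'(r)\to\beta/2$ as $r\to\infty$.

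*Proof.* Restarting (6) at a time $R<r$ gives
$$\partial_yU(r,y)=\int p_{r-R}(y-w)\partial_yU(R,w)\,dw+\int_R^r\int_{-\infty}^{b(r')}p'_{r-r'}(y-w)g(r',w)\,dw\,dr'.\tag{8}$$
This vanishes at $y=b(r)$. Substitute $r=R+\zeta^2$, $b(r)=b(R)+\zeta c(\zeta)$, $r'=R+\theta^2\zeta^2$ and, in the double integral, $w=b(r)-\omega\zeta\eta$. After division by $\zeta$, we get $\mathcal N_K(c)=0$, with choice (a) and
$$K=-\frac\theta{\zeta^2}\int_0^\infty\phi\Big(c+\frac l\zeta\Big)l\chi_R(l)\,dl+2\theta\int_d^\infty\phi'(\eta)\,g\big(R+\theta^2\zeta^2,\ b(R)+\zeta c-\omega\zeta\eta\big)d\eta.$$
For complex arguments we integrate along $\eta=d+l/\zeta$, $l>0$. The space argument of $g$ then stays in a horizontal strip, where $g$ and its derivatives are bounded. Hence $K$ is admissible for any $\vartheta'<\pi/4$ and $M<\infty$.

(i) By (7), for bounded $(c,d)$ and locally uniformly in $R$,
$$K/\bar g_R=K_*+O(|\zeta|),\qquad K_*:=2\theta\Big(\int_0^\infty l\phi(c+l)\,dl-\phi(d)\Big).$$
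We have $\mathcal N_{K_*}(0)=0$ and $D\mathcal N_{K_*}(0)=-\mathrm{Id}$. By Lemma 2 with $\vartheta'=\pi/6$, there is an absolute constant $\varrho_*$ such that, for small $M$, the map $\mathcal N_K$ has exactly one zero of norm at most $\varrho_*$. This holds both on $S(\pi/8,M)$ and on $(0,M)$.

The true $c$ has norm $O(M)$ on $(0,M)$, because $b$ is locally Lipschitz. It is therefore the restriction of the holomorphic zero. Thus $b$ is analytic on $(R,R+M^2)$. Since $M$ is locally uniform in $R$, (i) follows.

(ii) Take $R=1$, fix any $0<\vartheta<\vartheta'<\pi/4$ and $M<\infty$, and let $K^\varepsilon$ be the kernel of $F^\varepsilon$. By Proposition 3, $K^\varepsilon\to K^0$ uniformly for bounded $(c,d)$. The function $c^0(\zeta):=\beta(\sqrt{1+\zeta^2}-1)/\zeta$ is a zero of $\mathcal N_{K^0}$ on the real axis, and hence on $S(\vartheta,M)$. The derivative there has the form
$$\Lambda k(\zeta)=A(\zeta)k(\zeta)-\int_0^1j(\theta,\zeta)k(\theta\zeta)\,d\theta,\qquad j=\theta\,\partial_dK^0/\omega^2.$$

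For real $\zeta$, the coefficient $A(\zeta)$ results from differentiating (8) in $y$ under the $dr'$ integral, at $y=b^0(r)$. By the jump relation for the single-layer heat potential (Friedman, 1964, Chapter 8), it is the mean of the one-sided limits $-2g^0$ and $0$ of $\partial_{yy}U^0$. Thus $A(\zeta)=\beta\phi(\beta)/(1+\zeta^2)$ throughout the sector.

Next, $|d_\theta c^0|\le C\omega|\zeta|$, so that $|j|+|\zeta\partial_\zeta j|\le C|\zeta|/\omega$. The $n$-th power of $\mathrm{Id}-A^{-1}\Lambda$ therefore has norm at most $2C^n\prod_{i<n}\int_0^1\theta^i\,d\theta/\omega$. The factors of this product tend to zero, so $\Lambda$ is invertible.

Given a small $\varrho<\varrho_*/2$, Lemma 2 provides, for all small $\varepsilon$, a zero of $\mathcal N_{K^\varepsilon}$ within $\varrho$ of $c^0$. On a short real interval $(0,M')$ its norm is below $\varrho_*$, so it equals the true $c^\varepsilon$ there by the uniqueness in (i). By analyticity they agree on $(0,M)$. Hence $b^\varepsilon$ extends to $\{1+\zeta^2:\zeta\in S(\vartheta,M)\}$, with $|b^\varepsilon(r)-\beta\sqrt r|\le\varrho|r|^{1/2}$.

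If $\Theta<\Theta'<2\vartheta$ and $M$ is large, this set contains $\{M^2/4<|r|<M^2/2,\ |\arg r|<\Theta'\}$. Scaling back extends $b$ to overlapping annular sectors. The extensions agree, since they agree on the real axis. As $\varrho$ is arbitrary, $b(r)/\sqrt r\to\beta$. Cauchy's estimate gives the limit of $\sqrt r\,b'$. ∎

## 5 Recovering the prior

We say that two priors *share an arc* if their OSBs are finite and agree on a set of times with an accumulation point in $[0,1)$. Suppose that $\nu_1,\nu_2\in\mathcal U$ share an arc. By Proposition 4(i), they have the same $b$ on all of $(0,\infty)$.

In this section, let $\Delta:=F_1-F_2$, $g:=g_1-g_2$ and $H:=U_1-U_2-rg$. By (6),
$$H(r,y)=-\int_0^r\int_{b(r')}^\infty p_{r-r'}(y-w)g(r',w)\,dw\,dr'.\tag{9}$$
Thus $\partial_rH=\frac12\partial_{yy}H$ for $y<b(r)$, and $\|H(r,\cdot)\|_1\le4\sqrt r$. Since $\inf b>-\infty$, the function $H$ and its derivatives have Gaussian decay as $y\to-\infty$. On the boundary, $H$ and $\partial_yH$ equal
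$$P(r):=-r\,g(r,b(r)),\qquad Q(r):=-r\,\partial_yg(r,b(r)).$$

The function $I_r(\lambda):=\int_{-\infty}^{b(r)}H(r,y)e_\lambda(r,y)\,dy$ is entire in $\lambda$. Differentiating it in $r$ and integrating by parts, we find, for real $\lambda\neq0$ and any $R>0$,
$$\Xi(\lambda):=\lim_{r\to\infty}I_r(\lambda)=I_R(\lambda)+\int_R^\infty\Big(b'P+\frac Q2-\frac{\lambda P}2\Big)e_\lambda(r,b(r))\,dr.\tag{10}$$
For $\lambda>0$ we have $|I_r(\lambda)|\le4\sqrt r\,e_\lambda(r,b(r))\to0$. For $\lambda<0$, we insert (9) and use dominated convergence, noting that a BM with drift $\lambda$ lies below $b(r)$ with probability tending to one. The outcome is
$$\Xi(\lambda)=0\quad(\lambda>0),\qquad\Xi(\lambda)=-\int_0^\infty\int_{b(r)}^\infty g\,e_\lambda\,dy\,dr\quad(\lambda<0).\tag{11}$$

### 5.1 The moments of the tilt

**Proposition 5 (Identification of moments).** If $\nu_1,\nu_2\in\mathcal U$ share an arc and their tilts have finite moments of order $N$, then the first $N$ moments of the tilts agree.

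*Proof.* Otherwise, let $n\in\{1,\dots,N\}$ be the least index with $A_n:=(-1)^n\int z^n\Delta(dz)/n!\ne0$. Taylor's formula and dominated convergence give
$$r^{n/2}P(r)\to-A_n\phi^{(n+1)}(\beta),\qquad r^{(n+1)/2}Q(r)\to-A_n\phi^{(n+2)}(\beta).$$
The integrand in (10) equals $r^{-(n+1)/2}G_r(\lambda\sqrt r)$, where $G_r(\mu)$ is an affine function of $\mu$ times $e^{\mu b(r)/\sqrt r-\mu^2/2}$. By Proposition 4(ii), its coefficients converge, and
$$G_r(\mu)\to G(\mu):=-\frac{A_n}2\Big(\phi^{(n+2)}(\beta)+(\beta-\mu)\phi^{(n+1)}(\beta)\Big)e^{\beta\mu-\mu^2/2}.$$
Differentiate (10) $n$ times at $\lambda>0$, multiply by $\lambda$, and substitute $\mu=\lambda\sqrt r$. By (11),
$$0=\lambda I_R^{(n)}(\lambda)+2\int_{\lambda\sqrt R}^\infty G^{(n)}_{\mu^2/\lambda^2}(\mu)\,d\mu.$$
Letting $\lambda\downarrow0$, dominated convergence gives $G^{(n-1)}(0)=0$.

The Hermite polynomials satisfy $e^{x\mu-\mu^2/2}=\sum_k\mathrm{He}_k(x)\mu^k/k!$ and $\phi^{(k)}=(-1)^k\mathrm{He}_k\phi$. Therefore
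$$2G^{(n-1)}(0)=(-1)^nA_n\phi(\beta)\big(\mathrm{He}_n\mathrm{He}_{n+1}-\mathrm{He}_{n-1}\mathrm{He}_{n+2}\big)(\beta).$$
This is not zero, by Lemma 3 in the Appendix, which is a contradiction. ∎

### 5.2 Beyond the moments

**Theorem 1 (An arc determines the prior).** Let $\alpha>1/2$. If $\nu_1,\nu_2\in\mathcal U_\alpha$ share an arc, then $\nu_1=\nu_2$.

*Proof.* We may assume $\alpha<1$. Put $q:=1/\alpha-1\in(0,1)$ and choose $\Theta\in(q\pi/2,\pi/2)$. By Proposition 4(ii), there is $R\geq1$ such that $b$ is holomorphic, with $|b|\le|r|^{1/2}$ and $|b'|\le1$, on $\Sigma:=\{|r|\ge R,\ |\arg r|\le\Theta\}$.

If $|\arg w^2|\le\Theta$ or $w=0$, then $|\phi(w+v)|\le e^{C|v|^2}$ for all $v\in\mathbb C$. Cauchy's estimate on a circle of radius $\sqrt n$ gives, for such $w$,
$$|\phi^{(n)}(\xi+w)|\le C^{n+1}n!\,n^{-n/2},\qquad|\xi|\le1.\tag{12}$$
All moments of $\Delta$ vanish by Proposition 5, and $\int|z|^n|\Delta|(dz)\le C^{n+1}n^{n/\alpha}$. Apply Taylor's formula in $z$, with remainder of order $n+4$, to
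$$g(r,y)=r^{-1}\int\phi'\big((y-z)/\sqrt r\big)\Delta(dz)$$
and to $\partial_yg$. By (12), for every $n$,
$$|P(r)|+|Q(r)|\le C^{n+1}n^{n(q+1/2)}|r|^{-n/2-2}\qquad\text{on }\Sigma.\tag{13}$$
In particular, the right side of (10) is $C^\infty$ on the whole real line. By (11), all its derivatives vanish at $\lambda=0$.

We now continue $\Xi$ from the *negative* half-line. For $\lambda=-|\lambda|e^{i\varphi}$ with $|\varphi|<\Theta$, move the path in (10) along $|r|=R$ to the ray $\arg r=-\varphi$, on which $\arg(\lambda^2r)=\varphi$. By Cauchy's theorem, this defines a holomorphic function on the sector $\{|\arg(-\lambda)|<\Theta,\ 0<|\lambda|<1\}$. We have
$$e_\lambda(r,b(r))=\phi(\xi-\lambda\sqrt r)/\phi(\xi),\qquad\xi=b(r)/\sqrt r,$$
so (12) and (13) give $|\Xi^{(n)}|\le C^{n+1}n!\,n^{qn}$ on the sector. Each derivative is thus Lipschitz there, and tends to $0$ at the vertex. By Taylor's formula,
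$$|\Xi(\lambda)|\le C^{n+1}n^{qn}|\lambda|^n\qquad\text{for all }n.$$
Watson's lemma (Balser, 2000, Chapter 4) states that a holomorphic function obeying these bounds on a sector of opening greater than $q\pi$ vanishes identically. As $2\Theta>q\pi$, we get $\Xi=0$ on $(-1,0)$, and on $(-\infty,0)$ by analyticity.

Let $y<\inf b$ and $\lambda<0$. From (9), (11) and $\int_0^\infty e^{-\lambda^2v/2}p_v(w)\,dv=e^{-|\lambda w|}/|\lambda|$,
$$\int_0^\infty e^{-\lambda^2r/2}H(r,y)\,dr=|\lambda|^{-1}e^{-\lambda y}\,\Xi(\lambda)=0.$$
Thus $H=0$ for $y<\inf b$. Solutions of the heat equation are analytic in space, so $H=0$ for all $y<b(r)$. Consequently $g$ and $\partial_yg$ vanish on the boundary. The identity
$$\frac d{dr}\,\partial_y^kg(r,b(r))=\Big(\frac12\partial_y^{k+2}g+b'\,\partial_y^{k+1}g\Big)(r,b(r))\tag{14}$$
shows by induction that all space derivatives of $g$ vanish there. Hence $g\equiv0$, and $\Delta=0$. ∎

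**Remark 1.** For $\alpha<1$, moments alone would not suffice. Take $\alpha<\alpha'<1$ and the Khinchin mixing laws with densities proportional to $e^{-|k|^{\alpha'}}\big(1\pm\cos(|k|^{\alpha'}\tan(\pi\alpha'/2))\big)$. This is the classical pair of laws with equal moments. It gives two priors in $\mathcal U_\alpha$ whose tilts have equal moments.

### 5.3 Strongly log-concave and Dirac priors

As in Azze and D'Auria (2025), let $SLC_1$ be the class of densities $f\phi$ with $f$ log-concave.

**Corollary 1 (Strongly log-concave priors).** If $\nu\in SLC_1$, then either $\mathcal D$ is empty, or $\mathcal D=[0,1)\times\mathbb R$, or the OSB is finite and real analytic on $[0,1)$. In the last case, no other prior in $SLC_1$ shares an arc with $\nu$.

*Proof.* The tilt has the log-concave density $f(z)e^{-zx_0}$. If this density is monotone, then $g>0$ everywhere or $g\le0$ everywhere, which gives the first two cases. Otherwise it is unimodal with exponentially decaying tails, so $\nu\in\mathcal U_{3/4}$. Proposition 4 and Theorem 1 apply. ∎

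**Corollary 2 (Rigidity of Shepp's boundary).** Let $\nu\in\mathcal U$ satisfy $\int z^2F(dz)<\infty$. If $\mathsf b_\nu(s)=z^*+\beta\sqrt{1-s}$ on an interval of positive length, then $\nu=\delta_{z^*}$.

*Proof.* By Proposition 5, $F$ has mean $z^*$ and variance zero. ∎

## 6 Priors that share a boundary

Fix $0<\alpha<\alpha_1<\alpha_2<1/2$ and let $f(z):=e^{-|z|^{\alpha_1}}$. We first find a prior whose boundary extends to a sector wider than a half-plane. We then perturb the prior without moving the boundary.

**Lemma 1 (Verification).** Let $F$ satisfy Assumption 1 with mode $0$. Let $\tilde a:(0,\infty)\to\mathbb R$ be continuous, with $\Gamma(t,\tilde a(t))\le0$. If $\tilde u:=\mathcal P(\Gamma\mathbb 1_{\{x<\tilde a\}})$ vanishes on $\{x\ge\tilde a\}$, then $\tilde a=a$.

*Proof.* The strong Markov property at the entry time into $\{x\ge\tilde a\}$ gives $\tilde u\le u$. Suppose that $\tilde a(t)>a(t)$. Start from $(t,\tilde a(t))$, and let $\tau$ be the hitting time of $a$. Then
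$$0=\mathbb E\Big[\int_0^\tau(\Gamma\mathbb 1_{\{x<\tilde a\}})(t+v,\tilde a(t)+B_v)\,dv+\tilde u(t+\tau,a(t+\tau))\mathbb 1_{\{\tau<\infty\}}\Big].$$
The last term is non-positive. The integral has negative mean, because $\Gamma<0$ above $a$ and the path visits $\{a<x<\tilde a\}$ before $\tau$ with positive probability. This contradiction gives $\tilde a\le a$. Then $u-\tilde u=\mathcal P(\Gamma\mathbb 1_{\{\tilde a\le x<a\}})\le0$. Hence $u=0$ on $\{x\ge\tilde a\}$, and $a\le\tilde a$. ∎

**Proposition 6 (A boundary holomorphic in the slit plane).** For small $\varepsilon>0$, the boundary $a$ of the tilt $F=\delta_0+\varepsilon f(z)\,dz$ extends holomorphically to $|\arg t|<\pi$, with $|a|\le|t|^{1/2}$ and $|a'|\le|t|^{-1/2}$. For real $t>0$, $a(t)\ge\sqrt t/2$.

*Proof.* Put $\zeta=t^{-1/2}$. Then $\Gamma(t,\xi\sqrt t)=\zeta^3\mathcal G(\zeta,\xi)$, where
$$\mathcal G(\zeta,\xi)=-\xi+\frac\varepsilon{\phi(\xi)}\int\phi'(\xi-z)\,\zeta e^{-\zeta^{\alpha_1}|z|^{\alpha_1}}dz.\tag{15}$$
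Consider a curve $\tilde a(t)=\sqrt t\,c(\zeta)$, and define $\tilde u$ as in Lemma 1. In the integral for $\partial_x\tilde u$, substitute $t/\theta^2$ for the running time. This gives $t\,\partial_x\tilde u(t,\tilde a(t))=\mathcal N_K(c)(\zeta)$, with choice (b) and
$$K=2\theta\int_d^{d+\infty}\phi'(\eta)\,\mathcal G(\theta\zeta,\theta c-\omega\eta)\,d\eta.$$

Take $\vartheta=\pi/2$, $\vartheta'=\pi$ and $M=\infty$, and let $K_0$ be the kernel for $\varepsilon=0$. The function $z\mapsto\zeta e^{-\zeta^{\alpha_1}|z|^{\alpha_1}}$ is bounded in $L^1$ for $|\arg\zeta|<\pi$. For bounded $(c,d)$, the function
$$\frac{\theta\phi'(\eta)}{\phi(\theta c-\omega\eta)}=-\frac{\theta\eta\,\phi(\theta\eta+\omega c)}{\phi(c)}$$
is bounded along the path, with $L^1$ norm $O(1/\theta)$. Likewise, $\phi'(\theta c-\omega\eta-z)$ is bounded, with $L^1$ norm $O(1/\omega)$. As $\theta^2+\omega^2=1$, the product has bounded $L^1$ norm. So $K$ is admissible and $K=K_0+O(\varepsilon)$.

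Shepp's solution gives $\mathcal N_{K_0}(\beta)=0$. With $d=-\beta\sqrt{(1-\theta)/(1+\theta)}$, the derivative there is
$$\Lambda k(\zeta)=\int_0^1\frac{2\theta\phi(d)}\omega\Big(\theta k(\zeta)+\frac{\beta^2}{1+\theta}\big(\theta k(\zeta)-k(\theta\zeta)\big)\Big)d\theta.$$
Dilations have norm one on $\mathbb X$, so a Neumann series inverts $\Lambda$ provided that
$$\int_0^1\frac{2\theta\phi(d)}\omega\Big(\theta-\beta^2\frac{1-\theta}{1+\theta}\Big)d\theta>0.$$
This holds because the bracket exceeds $2\theta-1$ and the weight increases with $\theta$. For small $\varepsilon$, Lemma 2 gives a zero $c$ with $\|c-\beta\|\le1/10$. By uniqueness, $c$ is real on the real axis. The curve $\tilde a$ then satisfies the stated bounds.

It remains to show that $\tilde a=a$. The heat potential $\tilde u$ and its derivative $\partial_x\tilde u$ are continuous. Above the curve, $\tilde u$ solves $\partial_t\tilde u+\frac12\partial_{xx}\tilde u=0$, and $\partial_x\tilde u=0$ on the curve. For $x\ge0$ and $\mu:=\theta x/\sqrt t$,
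$$|\tilde u(t,x)|\le\frac2{\sqrt t}\int_0^1\int_{-\infty}^1\phi\Big(\frac{\mu-\xi}\omega\Big)|\mathcal G(\theta\zeta,\xi)|\,d\xi\,\frac{d\theta}\omega\le\frac C{\sqrt t}\int_0^1e^{\mu-\mu^2/2}\frac{d\theta}\omega,$$
since $\phi\,\mathcal G$ is bounded in $L^1(d\xi)$. Thus $\tilde u$ vanishes at infinity in $\{t\ge t_0,\ x\ge\tilde a(t)\}$, for each $t_0>0$. The strong maximum principle and Hopf's lemma exclude a positive maximum and a negative minimum, so $\tilde u=0$ there. By (15), $\Gamma<0$ on the curve for small $\varepsilon$, and Lemma 1 applies. ∎

**Theorem 2 (Failure of identification).** For every $\alpha\in(0,1/2)$, the class $\mathcal U_\alpha$ contains an infinite-dimensional convex set of priors with the same OSB on $[0,1)$.

*Proof.* Let $a$ be as in Proposition 6.

*Step 1: flat data on the boundary.* Choose $\delta\in(0,\pi/4)$ with $\alpha_2(\pi+\delta)<\pi/2$, and put $\eta_0:=\cos(\alpha_2(\pi+\delta))$ and $\Theta:=\pi/2+\delta$. On the Riemann surface of the logarithm, let $E(w):=\exp(-w^{\alpha_2}-w^{-\alpha_2})$. Then
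$$|E(w)|\le\exp\big(-\eta_0(|w|^{\alpha_2}+|w|^{-\alpha_2})\big),\qquad|\arg w|\le\pi+\delta.$$
For a real polynomial $\Pi$, define
$$k(z):=\Pi(z)\,\frac{E(ze^{i\pi})-E(ze^{-i\pi})}{2i},\qquad H(t,x):=\int_0^\infty e_z(t,x)k(z)\,dz,$$
and put $P(t):=-tH(t,a(t))$ and $Q(t):=-t\,\partial_xH(t,a(t))$.

For $|\arg t|\le\Theta$, rotate the ray of integration by at most $\delta$ so that $|\arg(z^2t)|\le\pi/2-\delta$. On this ray, $|e_z(t,a(t))|\le Ce^{-|z^2t|/C}$. This extends $P$ and $Q$ holomorphically to the sector. We claim that, with $\sigma:=\alpha_2/(2-\alpha_2)$,
$$|P(t)|+|Q(t)|\le C(1+|t|)^{-2}\exp(-|t|^{-\sigma}/C),\qquad|\arg t|\le\Theta.\tag{16}$$
For large $|t|$, this holds because $k$ vanishes to infinite order at $0$. For small $|t|$, split the integral at $|z|=\varrho$. The outer part is $O(e^{-\eta_0\varrho^{\alpha_2}/2})$. By Cauchy's theorem, the inner part is a constant times the integral of $\Pi(-w)e_{-w}E(w)$ over one turn of the circle $|w|=\varrho$. It is thus $O(\varrho^Ce^{-\eta_0\varrho^{\alpha_2}+\varrho^2|t|})$. The same holds for $\partial_xH$, with $z\Pi(z)$ in place of $\Pi$. Choosing $\varrho^{2-\alpha_2}=\eta_0/(2|t|)$ proves (16).

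*Step 2: a signed tilt with these data.* Let $\mathcal L$ run from $\infty e^{-i\Theta}$ to $0$ and then to $\infty e^{i\Theta}$. For real $z\neq0$, define
$$\ell(z):=-\frac{\operatorname{sgn}z}{2\pi i}\int_{\mathcal L}\Big(Pa'-\frac Q2-\frac{zP}2\Big)e^{-za(t')+z^2t'/2}\,dt'.$$
This is real by conjugation symmetry. As $\Theta>\pi/2$, the exponential is at most $Ce^{-z^2|t'|/C}$ in modulus. Since $|t'|^{-\sigma}+z^2|t'|\ge|z|^{\alpha_2}$, (16) gives
$$|\ell(z)|\le Ce^{-|z|^{\alpha_2}/C}.\tag{17}$$
Let $\gamma_\ell:=\int e_z\,\ell(z)\,dz$. We claim that, for real $t>0$,
$$\gamma_\ell(t,a(t))=P(t),\qquad\partial_x\gamma_\ell(t,a(t))=Q(t).\tag{18}$$
For $\operatorname{Re}\tau>0$,
$$\Psi(\tau,\xi):=\int\operatorname{sgn}(z)\,e^{z\xi-z^2\tau/2}dz=2\sum_{j\ge0}\frac{\xi^{2j+1}}{(2j+1)!!\,\tau^{j+1}},$$
and the series is single-valued and holomorphic for all $\tau\ne0$. Apply Fubini's theorem and close $\mathcal L$ to the right. The large arcs contribute nothing, by (16) and the bound $|a|\le|t'|^{1/2}$. We obtain
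$$\gamma_\ell(t,x)=\operatorname*{Res}_{t'=t}\Big[\Big(Pa'-\frac Q2\Big)\Psi-\frac P2\,\partial_\xi\Psi\Big],$$
where $P,Q,a'$ are evaluated at $t'$, and $\Psi$ at $(t-t',x-a(t'))$. For $x=a(t)$, the function $\Psi$ is regular at $t'=t$, while $\partial_\xi\Psi$ and $\partial_{\xi\xi}\Psi$ have at most simple poles, with residues $-2$ and $-4a'(t)$. This proves (18).

Letting $t\downarrow0$ in (18) gives $\int\ell=0$. Hence $h(z):=\int_{-\infty}^z\ell$ is integrable. Integration by parts shows that $\gamma_\ell$ is the function $\gamma$ of the signed tilt $h(z)\,dz$.

The linear map $\Pi\mapsto\ell$ is injective. Indeed, if $\ell=0$, then $H$ and $\partial_xH$ vanish on the curve by (18). Arguing as in (14) gives $H\equiv0$, so $k=0$ and $\Pi=0$.

*Step 3: the boundary does not move.* Let $V:=(\gamma_\ell/t+H)\mathbb 1_{\{x<a(t)\}}$. By (18), $V$ is $C^1$, with locally bounded $\partial_{xx}V$. Off the curve,
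$$\partial_tV+\tfrac12\partial_{xx}V=-t^{-2}\gamma_\ell\mathbb 1_{\{x<a\}}.$$
Along the BM started from $(t,x)$, $|V|$ is dominated by a positive martingale, namely a mixture of the $e_z$. Moreover,
$$\mathbb E|V(t+T,x+B_T)|\le\frac{\int e_z(t,x)|\ell(z)|\,dz}{t+T}+\int_0^\infty e_z(t,x)|k(z)|\,\mathbb P\big(x+zT+B_T<\sqrt{t+T}\big)dz,$$
which tends to $0$ as $T\to\infty$. Itô's formula therefore gives $\mathcal P(t^{-2}\gamma_\ell\mathbb 1_{\{x<a\}})=V$, and this vanishes on $\{x\ge a\}$.

Consider the polynomials $\Pi$ for which $|\ell|\le\varepsilon|f'|$. They form a convex set which, by (17), contains a nonzero multiple of every polynomial. For each of them, the tilt
$$F_\Pi:=\delta_0+(\varepsilon f+h)(z)\,dz$$
is unimodal with mode $0$, and $0\le\varepsilon f+h\le2\varepsilon f$. Its prior thus lies in $\mathcal U_\alpha$. As in (15), its function $\Gamma$ is negative on the curve $a$ when $\varepsilon$ is small. By linearity, $\mathcal P(\Gamma\mathbb 1_{\{x<a\}})$ vanishes on $\{x\ge a\}$. Lemma 1 shows that its boundary is $a$.

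All the $F_\Pi$ have the same atom, so distinct polynomials give non-proportional tilts. The corresponding priors form a convex set of infinite dimension. ∎

## Appendix

**Lemma 2 (Persistence of zeros).** Let $K_0$ be admissible. Suppose that $\mathcal N_{K_0}(c_0)=0$ for some $c_0\in\mathbb X$, and that $\Lambda:=D\mathcal N_{K_0}(c_0)$ is invertible. Write $|K|_*$ for the supremum of $|K|$ over $|c|,|d|\le\|c_0\|+2$. Then there is $\varrho_0>0$ and, for each $\varrho\in(0,\varrho_0]$, a number $\delta>0$ with the following property: if $K$ is admissible and $|K-K_0|_*\le\delta$, then $\mathcal N_K$ has exactly one zero with $\|c-c_0\|\le\varrho$.

Apart from $\varrho$, these constants depend only on $\vartheta'-\vartheta$ and on upper bounds for $\|c_0\|$, $\|\Lambda^{-1}\|$ and $|K_0|_*$.

*Proof.* Since $\theta\ln(1/\theta)\le1-\theta\le\omega^2$, both choices of $d_\theta$ satisfy
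$$|d_\theta c|\le\omega\|c\|,\qquad|\zeta(d_\theta c)'|\le2\|c\|/\omega.$$
Let $\|c-c_0\|\le1$. By Cauchy's estimates and the condition at $d=0$,
$$|\zeta\partial_\zeta K|+|\partial_cK|\le C|K|_*,\qquad|\partial_dK|\le C|d|\,|K|_*.$$
The factors $\omega$ and $1/\omega$ cancel in the chain rule, so $\|\mathcal N_K(c)\|\le C|K|_*$.

For fixed $\zeta$, the map $\mathcal N_K$ is holomorphic along complex lines, and Cauchy's formula transfers the norm bound to its Taylor coefficients. It is therefore a bounded holomorphic map from the open unit ball around $c_0$ into $\mathbb X$. For $\|c-c_0\|\le\varrho\le1/2$, Cauchy's estimates give
$$\|D\mathcal N_K(c)-\Lambda\|\le C(\varrho|K_0|_*+\delta),\qquad\|\mathcal N_K(c_0)\|\le C\delta.$$
Taking first $\varrho$ and then $\delta$ small, $c\mapsto c-\Lambda^{-1}\mathcal N_K(c)$ is a contraction of the closed ball of radius $\varrho$ into itself. ∎

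Real zeros of Wronskians of orthogonal polynomials are studied in general by García-Ferrero and Gómez-Ullate (2015). The case we need has a short direct proof.

**Lemma 3 (A Hermite inequality).** For $n\ge1$ and $x>0$,
$$\mathrm{He}_n(x)\mathrm{He}_{n+1}(x)>\mathrm{He}_{n-1}(x)\mathrm{He}_{n+2}(x).$$

*Proof.* As $\mathrm{He}_{k+1}=x\mathrm{He}_k-\mathrm{He}_k'$, the difference of the two sides is $w_{n-1}$, where $w_k:=\mathrm{He}_k\mathrm{He}'_{k+2}-\mathrm{He}_k'\mathrm{He}_{k+2}$. Take the Wronskian of $\mathrm{He}_k$ with both sides of
$$x^2\mathrm{He}_k=\mathrm{He}_{k+2}+(2k+1)\mathrm{He}_k+k(k-1)\mathrm{He}_{k-2}.$$
This gives $w_k=2x\,\mathrm{He}_k^2+k(k-1)w_{k-2}$. Since $w_0=2x$ and $w_1=2x^3$, the claim follows by induction. ∎

## References

Azze, A. and D'Auria, B. (2025). On the optimal stopping of randomized Gauss–Markov bridges. arXiv:2505.03636.

Balser, W. (2000). *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer.

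Cârstea, C. I., Lassas, M., Lu, J., Oksanen, L., and Zhao, Z. (2026). An inverse free boundary problem. arXiv:2608.21153.

Christensen, S. and Fischer, S. (2021). A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655.

De Angelis, T. and Stabile, G. (2019). On Lipschitz continuous optimal stopping boundaries. *SIAM J. Control Optim.*, 57.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.*, 26.

Ekström, E. and Vaicenavicius, J. (2020). Optimal stopping of a Brownian bridge with an unknown pinning point. *Stochastic Process. Appl.*, 130.

Ekström, E. and Wanntorp, H. (2009). Optimal stopping of a Brownian bridge. *J. Appl. Probab.*, 46.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

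Friedman, A. (1976). Analyticity of the free boundary for the Stefan problem. *Arch. Rational Mech. Anal.*, 61.

García-Ferrero, M. Á. and Gómez-Ullate, D. (2015). Oscillation theorems for the Wronskian of an arbitrary sequence of eigenfunctions of Schrödinger's equation. *Lett. Math. Phys.*, 105.

Ghanmi, C., Mani Aouadi, S., and Triki, F. (2021). Recovering the initial condition in the one-phase Stefan problem. arXiv:2103.14751.

Kruse, T. and Strack, P. (2019). An inverse optimal stopping problem for diffusion processes. *Math. Oper. Res.*, 44.

Leung, T., Li, J., and Li, X. (2018). Optimal timing to trade along a randomized Brownian bridge. arXiv:1801.00372.

Peskir, G. (2005). On the American option problem. *Math. Finance*, 15.

Peskir, G. and Shiryaev, A. (2006). *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 40.
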